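# How Many Shortest Paths Does Link Delay Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressed sensing can locate $k$ congested links among $n$ with $O(k\log(n/k))$ measurements if the measurements are chosen freely. In a network, however, probes follow shortest paths. We show that the most favorable network then needs $\sqrt{nk}$ routes, up to polylogarithmic factors. The result assumes unique shortest paths, and that the mean number of routes per link, the ratio between link weights and their bit length are polylogarithmic in $n$. The lower bound holds for every topology and every estimator, and it follows from a cutting theorem for shortest paths. The matching networks allow stable recovery by $l_1$ minimization. Under the same assumptions, a routing matrix that is an expander needs at least about $\min\{n,k\sqrt n\}$ routes. Expansion, the usual certificate for recovery, therefore has a polynomial cost.

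## I. Introduction

An operator who cannot inspect the interior of a network can still time the packets that cross it. Network tomography [1] uses these end-to-end delays to infer the delays of individual links. Every monitored route consumes resources, so one would like to use few routes. The literature treats two kinds of probes:

- **Designed probes.** The monitor chooses where each probe goes. Random walks on well-connected graphs [2], [3] and connected subgraphs [4] can be nearly as efficient as unconstrained measurements.
- **Routed probes.** The monitor chooses only the endpoints, and the routing protocol supplies the path. This is the setting of Firooz and Roy [5], and it is ours.

With $n$ links and $r$ routes, the measurements are

$$\mathbf y=\mathbf R\mathbf x, \tag{1}$$

where $\mathbf x$ lists the link delays and $\mathbf R$ is the $r\times n$ route–link incidence matrix. Congestion is rare, so $\mathbf x$ is close to a vector with at most $k$ nonzero entries.

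**Definition 1.** A network is *$k$-identifiable* if distinct nonnegative $k$-sparse vectors give distinct measurements.

Berinde et al. [6] showed that $l_1$ minimization recovers sparse vectors when the matrix comes from an expander graph, and that $O(k\log(n/k))$ rows suffice. Firooz and Roy [5] proposed testing routing matrices for expansion, and simulated the test on shortest-path routes. This raises two questions. How much compression can shortest-path routing provide, even on the best network? And do expanders attain it?

The closest bound we know is due to Bartolini et al. [7], who study Boolean measurements when any two routes overlap in one stretch. Their argument gives $r=\Omega(\sqrt n)$. It treats larger $k$ by reduction to $k=1$, so together with the rank bound it yields only $r=\Omega(\sqrt n+k)$.

### A. Contributions and Organization

We show that $\sqrt{nk}$ routes are necessary (Theorem 2) and sufficient (Theorem 4), up to polylogarithmic factors, in the regime stated in Corollary 1. Expanders need polynomially more (Theorem 3). Both lower bounds follow from Theorem 1, which is an analogue for arbitrary graphs of the cutting lemma for lines in the plane [8].

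Unique shortest paths obey more constraints than the single-overlap rule [9], and these are studied in work on distance preservers [10]–[12]. In particular, [12] bounds the size of a preserver by splitting along sparse cuts and counting exceptional pairs of paths. Both devices also appear in our proof. Those results bound the number of edges in terms of the numbers of nodes and paths. Identifiability calls for a different conclusion, namely a small linearly dependent set of columns.

Section II sets up the model, and Section III states the results. Section IV compares the bounds, and Section V lists what remains open. The theorems are proved in the Appendix.

*Notations*: $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes on the complement $S^c$. The oscillation $\operatorname{osc}_C f$ is $\max_C f-\min_C f$. A route *meets* a set of links if it contains one of them. We write $\log$ for $\log_2$. The constants $c_0,c_1,c_2$, and those in $O(\cdot)$, are absolute.

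## II. Routing Matrix and Shortest Paths

A network is a connected simple undirected graph with $n$ links and a list of $r$ routes. Each link has an integer routing weight in $[1,B]$, unrelated to its delay. **Every route is the unique shortest path between its endpoints**, which are the boundary nodes. It follows that two routes intersect in a single subpath, if at all.

Let $W$ be the ratio of the largest weight to the smallest, and put $L=\log(2nB)$. For example, minimum-hop routing with ties broken by secondary integer weights of polynomial size can be modeled with $W\le2$ and $L=O(\log n)$.

The *load* of a link is the number of routes through it. We denote the mean load by $\bar d$.

For a set $X$ of links, a *step* consists of a route and two links that are consecutive among the links of $X$ on that route. A partition of $X$ *splits* the step if the two links lie in different parts.

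## III. Number of Routes and Network Identifiability

### A. 1-identifiability

In a 1-identifiable network, the columns of $\mathbf R$ are nonzero and distinct. The following is essentially the argument of [7].

**Lemma 1.** *If the columns indexed by $X$ are nonzero and distinct, then each route has fewer than $2r$ links in $X$. In particular, $|X|\le2r^2$.*

*Proof*: At each step of a route $P$, some other route joins or leaves $P$. Each route joins at most once and leaves at most once. ∎

### B. k-identifiability

For larger $k$, we look for a small set of links that meets fewer routes than it has links. The next theorem supplies such sets.

**Theorem 1.** *Let $X$ be a set of $\nu\ge1$ links with nonzero, distinct columns and loads at most $d$. Suppose that $\mathbf R$ has at most $d\nu$ nonzero entries. Then $X$ has a partition that splits at most $\nu/16$ steps and whose parts have size at most*

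$$\kappa=(c_0dWL)^{28}\,r^2/\nu .$$

*Proof*: see Appendix.

The proof tracks the distance from each link to the destination of each route. In every round, it removes small parts from a collection of clusters. On what remains, these distance functions agree twice as closely as before, up to additive constants. Once they agree exactly, routes cannot diverge inside a cluster, and so almost no links can remain.

**Theorem 2.** *Every $k$-identifiable network with $1\le k\le n$ satisfies*

$$r\ \ge\ \frac{\sqrt{nk}}{(c_1\bar dWL)^{14}} .$$

*Proof*: see Appendix.

Lemma 1 gives $\bar d\le2r^2/n$. Hence, even with no assumption on the loads, $r\ge k^{1/58}\sqrt{n/(2c_1WL)}$.

### C. Expander Graphs

**Definition 2.** $\mathbf R$ is a *$(2k,d,\epsilon)$-expander* if every link has load $d\ge1$ and every set $\Phi$ of at most $2k$ links meets at least $(1-\epsilon)d|\Phi|$ routes.

The criterion in [5] is $\epsilon\le1/4$. A route passing through a node uses two of the links there, so this criterion forces large node degrees. By Theorem 1, large degrees require many routes.

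**Theorem 3.** *If $\mathbf R$ is a $(2k,d,\epsilon)$-expander with $k\ge1$ and $\epsilon\le1/4$, then*

$$r\ \ge\ \min\Big\{\frac n{16},\ \frac{k\sqrt n}{(c_0dWL)^{14}}\Big\}.$$

*Proof*: see Appendix.

### D. Networks That Attain the Bound

We estimate the delays by the linear program

$$\min\|\mathbf x'\|_1\quad\text{subject to}\quad\mathbf R\mathbf x'=\mathbf y. \tag{2}$$

**Theorem 4.** *Let $n$ be large and $1\le k\le n/(\log n)^7$. There is a network with between $n$ and $8n$ links, with boundary nodes of degree one, loads $O(\log n)$, $W\le14$ and $B\le(\log n)^{c_2}$, that uses*

$$r\le\sqrt{nk}\,(\log n)^{c_2}$$

*routes and has the following property. For every real vector $\mathbf x$ and every set $S$ of at most $k$ links, each solution of (2) satisfies*

$$\|\mathbf x-\mathbf x'\|_1\le4\|\mathbf x_{S^c}\|_1 .$$

*Proof*: see Appendix.

We first build a periodic network, using convexity to make the routes uniquely shortest, as in [10]. Unlike the paths there, ours must share links, in such a way that no two links carry the same routes. We then take a random lift [13] with about $k$ sheets.

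When $k>n/(\log n)^7$, measuring every link separately is already within a polylogarithmic factor of $\sqrt{nk}$. We obtain the following.

**Corollary 1.** *Fix $a\ge2$. Consider networks with between $n$ and $8n$ links in which $\bar d$, $W$ and $\log B$ are at most $(\log n)^a$. For $1\le k\le n$, the least number of routes in such a $k$-identifiable network is $\sqrt{nk}$, up to a factor $(\log n)^{O(a)}$.*

## IV. Evaluation of the Bounds

Table I compares the bounds in the regime of Corollary 1.

**Table I.** Number of measurements, ignoring polylogarithmic factors.

| Matrix | General $k$ | $k=n^{1/4}$ | $k=n^{1/2}$ |
|---|---|---|---|
| Unconstrained [6] | $k$ | $n^{1/4}$ | $n^{1/2}$ |
| Shortest paths, earlier lower bound | $\sqrt n+k$ | $n^{1/2}$ | $n^{1/2}$ |
| Shortest paths, optimum | $\sqrt{nk}$ | $n^{5/8}$ | $n^{3/4}$ |
| Shortest-path expander, lower bound | $\min\{n,k\sqrt n\}$ | $n^{3/4}$ | $n$ |

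At $k=\sqrt n$, an expander routing matrix gives essentially no compression. Yet the same linear program succeeds on other networks with about $n^{3/4}$ routes.

A pair of boundary nodes supplies only one route. Theorem 2 therefore also shows that at least about $(nk)^{1/4}$ boundary nodes are necessary in this regime.

These comparisons are asymptotic. We have not optimized the logarithmic factors, and they are too large for the construction to be practical.

## V. Conclusion

For sparse routing matrices with comparable link weights, shortest-path routing raises the cost of locating $k$ congested links from about $k$ measurements to about $\sqrt{nk}$. Linear programming attains this limit, while expander routing matrices miss it.

Three questions remain. We do not know whether the dependence on $\bar d$ and $W$ in Theorem 2 is necessary, or whether Theorem 3 is tight. Our construction also probes only selected pairs of boundary nodes, so it does not show that about $(nk)^{1/4}$ boundary nodes suffice.

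## Appendix: Proofs of Theorems

Auxiliary lemmas close with □, and the main proofs close with ∎.

### Proof of Theorem 1

Scale the weights so that the smallest is 1. Regard each link as a segment of that length, and identify the link with its midpoint. Distinct links are then at distance at least 1. Along a route, distance equals arc length.

For an oriented route $P$, let $f_P$ be the distance to its last node. This function is 1-Lipschitz and decreases at unit rate along $P$. Hence

$$f_Q-f_P\ \text{ is nondecreasing along }P\text{ and nonincreasing along }Q. \tag{3}$$

Put $\lambda=c_0dWL$ and

$$\rho=\lambda^4,\qquad\phi=\lambda^{-6},\qquad\delta=\lambda^{-8},\qquad b=\lambda^{19}r^2/\nu,\qquad h=\lambda^7b,$$

so that $\kappa=\lambda^2h$. We will split $O(\nu/\lambda)$ steps, with a constant independent of $c_0$. Taking $c_0$ large then proves the theorem.

We may assume $r\le\nu/\lambda^3$, since otherwise $\kappa\ge\nu$ and one part suffices. Lemma 1 gives $\kappa\ge1$. So any link may be made a singleton part, which splits at most $2d$ steps.

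We use the following theorem of Bartal [14]. Every $\nu$-point metric space has a random partition into sets of diameter at most $\rho$ that separates any two points $x,y$ with probability $O(\log(2\nu))\operatorname{dist}(x,y)/\rho$.

The steps have total length at most $Wd\nu$. Hence we can partition $X$ into *cells* of diameter at most $\rho$ while splitting $O(\nu/\lambda^3)$ steps. A route has at most $2\rho$ links in a cell.

An *encounter* of routes $P,Q$ is a pair of links, one on each route, that lie in the same cell. We record it by the positions $(\alpha,\beta)$ of these links along $P$ and $Q$. Orientations of $P,Q$ are *compatible* if $\alpha-\beta$ varies by at most $6\rho$ over all their encounters.

**Lemma 2.** *The routes meeting each cell can be oriented, separately for each cell, so that only $O(\rho r^2)$ triples (cell, $P$, $Q$) have incompatible orientations.*

*Proof*: For any two encounters, $|\alpha-\alpha'|$ and $|\beta-\beta'|$ differ by at most $2\rho$. Take encounters $(\alpha_\pm,\beta_\pm)$ with the largest and smallest $\alpha$, and orient $Q$ so that $\beta_+\ge\beta_-$. Comparing any encounter with these two gives

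$$-4\rho\le(\beta-\beta_-)-(\alpha-\alpha_-)\le2\rho .$$

Thus every pair has a compatible relative orientation. Fix one and call it *standard*. For $P=Q$, take equal orientations.

Now fix a cell, and measure position on each route meeting it from one of its links in that cell. With standard orientations, every encounter has $|\alpha-\beta|\le6\rho$. Define the *reach* of $P,Q$ as the largest $a$ such that some encounter has $\alpha,\beta\ge a$ and some encounter has $\alpha,\beta\le-a$.

The function $f_Q(P(t))+t-f_Q(Q(0))$ is nondecreasing in $t$, and its absolute value at an encounter is at most $7\rho$. Therefore

$$|f_Q(P(t))+t-f_Q(Q(0))|\le7\rho\qquad\text{for }|t|\le a. \tag{4}$$

By maximality of $a$, we also have $\operatorname{dist}(P(t),Q(t))\le7\rho$ for $t=a$ or for $t=-a$.

We claim that three routes with pairwise reach above $11\rho$ can be oriented so that all three pairs are standard. Name them $P,Q,T$ so that $P,Q$ have the least reach $a$. Orient both in the standard way relative to $T$. If $P,Q$ were not standard, then $\operatorname{dist}(P(t),Q(-t))\le7\rho$ for some $t=\pm a$. But (4), applied to $P,T$ and to $Q,T$, gives

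$$|f_T(P(t))-f_T(Q(-t))|\ge2a-14\rho>7\rho .$$

This contradiction proves the claim.

Call a pair *short* at a cell if its reach is at most $11\rho$. The origin on $P$ must then be within $17\rho$ of the first or last encounter. So each pair is short at $O(\rho)$ cells.

In each cell, choose a route $T$ with the fewest short partners, and orient every route in the standard way relative to $T$. By the claim, $P,Q$ are compatible unless one of the pairs in $\{P,Q,T\}$ is short. By the choice of $T$, the incompatible ordered pairs number at most three times the short ordered pairs. □

We maintain disjoint *clusters*, which are initially the cells. Each cluster uses the orientations of its cell. The invariant is

$$\operatorname{osc}_C(f_Q-f_P)\le\sigma\qquad\text{for all routes }P,Q\text{ meeting a cluster }C. \tag{5}$$

It holds initially with $\sigma=2\rho$. If $P$ and $Q$ meet $C$, say that $P$ is *noisy for $Q$* in $C$ when $\operatorname{osc}_{C\cap P}(f_Q-f_P)>\delta\sigma$.

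**Lemma 3.** *Under (5), there are $O(\lambda^{12}r^2)$ noisy triples $(C,P,Q)$.*

*Proof*: A route meets at most $2\rho$ clusters in a cell. So incompatible orientations account for $O(\rho^2r^2)$ triples.

Fix $P,Q$ with compatible orientations, and consider the clusters in which both appear with those orientations. Let $x,x'$ be the first and last links of $P$ in these clusters. If they are within $6\rho$ of each other, there are only $O(\rho)$ such clusters.

Otherwise, choose links $y,y'$ of $Q$ in the clusters of $x,x'$. Compatibility puts $y'$ after $y$. Writing $F=f_Q-f_P$, we get from (3) and (5)

$$F(x')\le F(y')+\sigma\le F(y)+\sigma\le F(x)+2\sigma .$$

Each cluster spans an interval of $P$ of length at most $\rho$, so each point lies in at most $2\rho+1$ of these intervals. Since $F$ is monotone on $P$, it rises by more than $\delta\sigma$ on only $O(\rho/\delta)$ of them. Summing over pairs and orientations proves the lemma. □

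We now describe a round that halves $\sigma$. It has three stages.

**Splitting.** Suppose a cluster divides into sets $C_1,C_2$ such that fewer than $\phi\min(|C_1|,|C_2|)$ routes meet both. Split it, and repeat until no such division exists. Clusters with at most $h$ links become final parts.

A link lies on the smaller side at most $\log\nu$ times over all rounds. So the number of routes meeting both sides, summed over all divisions, is at most $\phi\nu\log\nu\le\nu/\lambda^5$. These divisions split $O(\nu/\lambda)$ steps in total.

Let $m(C)$ be the number of routes meeting $C$. Initially $\sum_Cm(C)$ is at most $r$ plus the number of split steps. Only the divisions above increase it, so at all times

$$\sum_Cm(C)=O(\nu/\lambda^3). \tag{6}$$

**Trimming.** Call a route *bad* in $C$ if more than $b$ routes are noisy for it, and *good* otherwise. If every route meeting $C$ is bad, skip to the last stage. Otherwise choose a good route $T$, and define on $C$

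$$e\preceq e'\iff f_T(e)-f_T(e')\ge(1-\delta\sigma)\operatorname{dist}(e,e').$$

This is a partial order, because $\delta\sigma<1$. If $P$ is not noisy for $T$, then its links in $C$ form a chain in route order. This uses the fact that distinct links are at least 1 apart.

Let $Y^+$ be the set of links $e$ with at most $h$ links $e'\succeq e$. Let $Y^-$ be the set of other links with at most $h$ links $e'\preceq e$. Call the rest *central*. Along a chain, the links of $Y^-$ come first and those of $Y^+$ come last.

We break $Y^+$ into final parts using least-element labels, as in [15]. Let $Y'$ consist of those $z\in Y^+$ for which at most $\kappa$ links of $Y^+$ satisfy $e\preceq z$. Double counting gives

$$|Y^+\setminus Y'|\le h|Y^+|/\kappa=|Y^+|/\lambda^2.$$

Make the links of $Y^+\setminus Y'$ singletons. List $Y'$ in random order, and label each $e\in Y'$ by the first listed element of $\{z\in Y':z\succeq e\}$. The label classes have size at most $\kappa$, and they become final parts.

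Along a chain these sets are nested, with sizes $a_1\ge a_2\ge\dots\ge1$. The expected number of label changes is $\sum_i(1-a_{i+1}/a_i)\le\ln\nu$. Fix a listing for which the total over the chains is at most its expectation. Treat $Y^-$ in the same way with the order reversed.

Trimming splits three kinds of steps:

- Steps at the new singletons number at most $2d\nu/\lambda^2=O(\nu/\lambda)$ over all rounds.
- Steps on routes noisy for $T$ number at most $2\rho b\cdot\nu/h=O(\nu/\lambda^3)$ per round.
- Other split steps number at most $(2+2\ln\nu)\sum_Cm(C)=O(\nu/\lambda^2)$ per round.

**Removing links on bad routes.** Make every remaining link on a bad route a singleton. By Lemma 3, there are $O(\lambda^{12}r^2/b)=O(\nu/\lambda^7)$ bad pairs (cluster, route). Each costs at most $4\rho d$ steps, for a total of $O(\nu/\lambda^2)$ per round. The surviving links of $C$ form the new cluster.

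**Lemma 4.** *The new clusters satisfy (5) with $\sigma/2$ in place of $\sigma$.*

*Proof*: Take $C$ as it stood before trimming, and let $Q$ be good. Put $\psi=f_Q-f_T$. Let $t_0$ be a median of $\psi$ on $C$, and let $u(t)=|\{e\in C:\psi(e)>t\}|$.

Suppose $t\ge t_0$ and $u(t)>h$. Since $C$ could not be split, at least $\phi u(t)$ routes meet both sides of this level. At most $2b\le\phi u(t)/2$ of them are noisy for $Q$ or $T$. On each of the others, $\psi$ varies by at most $2\delta\sigma$ within $C$. Each therefore has a link with $t-2\delta\sigma<\psi\le t$. Since loads are at most $d$,

$$u(t-2\delta\sigma)\ge\Big(1+\frac{\phi}{2d}\Big)u(t).$$

This growth can occur only $O(dL/\phi)=O(\lambda^7)$ times in succession. So $u(t)\le h$ for some $t=t_0+O(\sigma/\lambda)$.

If $e\preceq e'$, the Lipschitz property of $f_Q$ gives $\psi(e')\ge\psi(e)-\delta\sigma\rho$. A central link $e$ has more than $h$ such links $e'$. Hence $\psi(e)\le t_0+O(\sigma/\lambda)$. The symmetric argument gives $\psi(e)\ge t_0-O(\sigma/\lambda)$.

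For large $c_0$, the oscillation of $f_Q-f_T$ on the central links is thus at most $\sigma/4$. Every route meeting the new cluster is good, so the lemma follows. □

Run $\lceil\log(8\rho B)\rceil\le\lambda$ rounds. They split $O(\nu/\lambda)$ steps and end with $\sigma\le1/(4B)$. Before scaling, all values of $f_P$ at links were half-integers. So $f_Q-f_P$ is now constant on each cluster that $P$ and $Q$ meet.

Let $e$ precede $e'$ on a route $P$ within a cluster, and let $Q$ contain $e$. Then

$$f_Q(e)-f_Q(e')=f_P(e)-f_P(e')=\operatorname{dist}(e,e').$$

Thus $e'$ lies on a shortest path from $e$ to the end of $Q$. By uniqueness, $e'$ lies on $Q$.

It follows that the route sets of any two links in a cluster are nested or disjoint. They are also nonempty and distinct, so $|C|\le2m(C)$. By (6), making all remaining links singletons splits $O(\nu/\lambda^2)$ more steps. ∎

### Proof of Theorem 2

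Any $k$ columns are linearly independent. Otherwise the positive and negative parts of a dependence would violate Definition 1.

Let $X$ be the set of links of load at most $d=2\bar d$. Then $\nu\ge n/2$, and Theorem 1 applies. If $\kappa>k$, the bound follows at once.

If $\kappa\le k$, each part $G$ has independent columns and so meets at least $|G|$ routes. The number of parts met by a route is at most one more than its number of split steps. Hence $\nu\le r+\nu/16$, which gives $r\ge n/4\ge\sqrt{nk}/4$. ∎

### Proof of Theorem 3

Assume $r\le n/16$. Expansion makes the columns distinct, so Theorem 1 applies to the set of all links. For a part $G$ and a node $v$, let $\Phi(G,v)$ be the set of links of $G$ at $v$. Call it *small* if it has at most $2k$ links.

For a small set $\Phi$, at least $(1-2\epsilon)d|\Phi|\ge|\Phi|/2$ routes contain exactly one of its links. Each such route ends at $v$ or has a split step there. A split step is counted at most twice. So the small sets have total size at most $2(2r+2n/16)\le n/2$.

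At least $n/2$ links therefore belong to no small set. In a part $G$, the endpoints of these links lie among at most $|G|/k$ nodes. Since the graph is simple,

$$\frac n2\le\sum_G\frac{|G|^2}{2k^2}\le\frac{\kappa n}{2k^2}.$$

Thus $\kappa\ge k^2$, which is the claimed bound. ∎

### Proof of Theorem 4

Put $D_0=\lceil\log(128n)\rceil$, $D=2D_0+2$ and $q=28D$. We first construct a base network, allowing it to be disconnected for now.

**Lemma 5.** *For every integer $A\ge1$, there is a network with between $6q^2A^2$ and $12q^2A^2$ links and $q^{O(1)}A$ routes, with $W\le14$ and $B=q^{O(1)}$. Its boundary nodes have degree one, and every link has load $2q$. At each internal node, the links form three groups of size $q$. Two of these links lie on exactly one common route if their groups differ, and on none otherwise.*

*Proof*: Give the edges of a tetrahedron the lengths

$$\ell_{12}=5,\qquad\ell_{34}=1,\qquad\ell_{13}=\ell_{24}=12,\qquad\ell_{14}=\ell_{23}=13 .$$

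Orient its faces coherently. Choose $\mathbf a_{uv}=-\mathbf a_{vu}\in\mathbb Z^2$ whose sums around the faces opposite vertices $1,2,3,4$ are

$$(24,10),\qquad(24,-10),\qquad(-24,18),\qquad(-24,-18).$$

This is possible because the four vectors add to zero. They are pairwise nonparallel, and their norms $26,26,30,30$ equal the perimeters of the faces. The three quadrilaterals have perimeters $50,32,30$, which exceed the norms $48,28,8$ of their sums.

Let $\boldsymbol\theta_F$ be the unit vector along the sum for face $F$, and let $\boldsymbol\theta_F^\perp$ be a perpendicular unit vector. Both are rational. The sum of $\ell_{uv}-\boldsymbol\theta_F\cdot\mathbf a_{uv}$ is zero around $F$. It is positive around every other directed simple cycle, including those of length two.

For each ordered pair $u,v$, choose $\mathbf g_{uv}\in\mathbb Q^2$ and $\omega_{uv}\in\mathbb Q$ so that, whenever a face $F$ runs $u^-\to u\to u^+$,

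$$\boldsymbol\theta_F^\perp\cdot(\mathbf g_{uu^+}-\mathbf g_{uu^-})=1,\qquad\omega_{uu^+}+\omega_{uu^-}=\boldsymbol\theta_F\cdot(\mathbf g_{uu^+}-\mathbf g_{uu^-}). \tag{7}$$

For fixed $u$, the three equations of the first kind are independent, because each $\mathbf g_{uv}$ occurs in two of them with nonparallel coefficients. Those of the second kind prescribe the pairwise sums of three numbers. So (7) is solvable.

Let $Z=(10q)^5$ and $K=cZ^4$, where $c$ is a large constant divisible by all the denominators above. Let $H$ be the complete four-partite graph whose class $u\in\{1,2,3,4\}$ consists of the vertices $(u,z)$ with $z=i(10q)^u$ and $0\le i<q$. Give the arc from $(u,z)$ to $(v,z')$

$$\begin{aligned}\text{displacement}&\quad K^2\mathbf a_{uv}+K(z\mathbf g_{uv}-z'\mathbf g_{vu}),\\ \text{weight}&\quad K^2\ell_{uv}+K(z\omega_{uv}+z'\omega_{vu})+z^2+z'^2+4zz'.\end{aligned}$$

The displacements are integral and antisymmetric. The weights are symmetric positive integers with ratio at most 14.

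Fix a triangle $\gamma^*$ of $H$, oriented like the face $F$ below it. Let $\mu$ be the sum of its three values of $z$, and write $\mathbf p(\gamma)$ for the total displacement of a walk $\gamma$. Set

$$\tau=\frac{2\mu^2}{\boldsymbol\theta_F\cdot\mathbf p(\gamma^*)},\qquad\boldsymbol\theta=(1-\tau)\boldsymbol\theta_F+\frac{4\mu}K\boldsymbol\theta_F^\perp .$$

Define the *cost* of $\gamma$ as its weight minus $\boldsymbol\theta\cdot\mathbf p(\gamma)$. We claim that $\gamma^*$ has cost zero, and that every other directed simple cycle $\gamma$ of $H$ has positive cost.

If some arc of $\gamma$ does not project to an arc of $F$, the cost is $\Omega(K^2)-O(qKZ)>0$. Otherwise $\gamma$ winds $j\le q$ times around $F$, through values $z_t$. By (7), its cost is

$$\sum_t(2z_t^2+4z_tz_{t+1}-4\mu z_t)+\tau\,\boldsymbol\theta_F\cdot\mathbf p(\gamma).$$

For $\gamma^*$ this equals $-2\mu^2+2\mu^2=0$. In general, let $\zeta_t$ be $z_t$ minus the value that $\gamma^*$ takes in the same class. The terms of the sum that are linear in $\zeta$ cancel, and the cost becomes

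$$2\sum_t(\zeta_t^2+2\zeta_t\zeta_{t+1})+O(qZ^3/K).$$

Nonzero values of $\zeta$ in different classes differ in magnitude by a factor of at least 10. So the first term is at least $\frac65\sum_t\zeta_t^2$, which is at least $\frac65$ when $\gamma\ne\gamma^*$. The error is less than 1, and the claim follows.

Form the graph on $V(H)\times\mathbb Z^2$ in which each arc shifts the second coordinate by its displacement. The triangles of $H$ lift to infinite paths, which we call *lines*.

Every segment of a line is uniquely shortest. To see this, extend the segment to a whole number of turns around its triangle $\gamma^*$. A competing walk of no greater weight projects to a closed walk of cost at most zero. That walk can use only arcs of $\gamma^*$, so the competitor is the same segment.

Keep the nodes whose second coordinate lies in $\{1,\dots,A\}^2$. End each link that leaves this set at its own boundary node. The routes are the resulting maximal segments of lines, and they remain uniquely shortest. There are $4qA^2$ internal nodes of degree $3q$, and $O(q^2K^2A)$ boundary nodes. Two edges at a vertex of $H$ lie in exactly one triangle if they lead to different classes, and in none otherwise. This gives all the stated properties. □

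Set $M=576q^4k$ and $A=\lceil\sqrt{n/(6q^2M)}\rceil$. Replace each node of the base network by $M$ copies, and each link by an independent uniformly random perfect matching with the same weight. Use all $M$ lifts of every route.

These routes are uniquely shortest, since a competitor would project to a competitor in the base. The local structure in Lemma 5 is preserved. Since $6q^2M\le n$, there are between $n$ and $8n$ links and $q^{O(1)}\sqrt{nk}$ routes.

For a node set $U$ and a node $v$, let $\partial_U(v)$ be the set of links at $v$ that begin a route segment from $v$ to a node of $U\setminus\{v\}$.

**Lemma 6.** *Some lift satisfies*

$$\sum_{v\in U}|\partial_U(v)|\le D|U|\qquad\text{whenever }|U|\le4k. \tag{8}$$

*Proof*: Fix $U$ with $|U|=j\ge1$. From each of its nodes, follow every route in each available direction to its end. This gives $N$ half-routes, where $j\le N\le6q^2j\le M/2$. Their projections to the base are fixed in advance.

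Explore the half-routes one at a time, revealing the matchings as needed. A *hit* occurs when a newly revealed link leads to a node of $U$ or to a node already visited.

A new link over a base link $e$ chooses uniformly among at least $M/2$ unmatched copies of the next base node. A copy that would cause a hit either belongs to $U$, or lies on an earlier half-route whose projection contains that base node but not $e$.

Two projections intersect in a subpath. So each earlier half-route, and each node of $U$, supplies such a copy at most once along the current half-route. The conditional hit probabilities therefore have deterministic bounds whose sum is at most $2N(N+j)/M\le j$. It follows that $\mathbb E\,2^{\text{hits}}\le\exp(j)$.

There are at most $16n$ nodes. The probability that some $U$ has more than $D_0|U|$ hits is thus at most

$$\sum_{j\ge1}(16n)^j\exp(j)\,2^{-D_0j}<1.$$

Fix a lift in which this does not happen.

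Let $\Gamma$ be the union of all route segments that join two nodes of $U$. It is a subgraph of the explored graph, so its cycle rank is at most $D_0j$. Hence $\sum_{v\in\Gamma}(\deg_\Gamma v-2)\le2D_0j$. Nodes of $\Gamma$ outside $U$ have degree at least two, and (8) follows. □

Fix a nonempty set $S$ of at most $k$ links, and let $U_0$ be the set of their endpoints. We use a closure argument in the spirit of [16]. Starting from $U=U_0$, repeatedly add any node $v$ with $|\partial_U(v)|>2D$. Adding $|U_0|$ nodes would contradict (8), so the process stops with $|U|\le4k$.

By (8), we can then remove the nodes of $U$ one at a time, always taking a node with $|\partial_{U'}(v)|\le D$, where $U'$ is the current set. Rank them $1,2,\dots$ in order of removal, and give all other nodes rank 0. Call a link *blocked at $v$* if it begins a route segment from $v$ to a node of higher rank. Every node has at most $2D$ blocked links.

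Let $\mathbf w$ be any real vector on the links. For a route $P$ that visits $U$, call its node of highest rank its *top*. Let $s_P$ be the sum of $\mathbf w$ over the links of $P$ at its top.

Consider a link $uv$. A route through it whose top is neither $u$ nor $v$ must continue along a link blocked at $u$ or at $v$. Two adjacent links determine the route, so there are at most $4D$ such routes. Therefore

$$\sum_P|s_P|\le\|\mathbf R\mathbf w\|_1+4D\|\mathbf w\|_1. \tag{9}$$

At each internal node, index the links of each group by $\mathbb Z_q$. Form the triples that take one link from each group and whose indices add to zero. Each link lies in $q$ triples, and each route through the node corresponds to a pair of links in exactly one triple.

Let $e=uv\in S$, where $v$ has the higher rank. First suppose that $v$ is internal. At most $2D$ triples $\{e,f,g\}$ at $v$ have $f$ or $g$ blocked at $v$. At most $2D$ more have a route through $e$ that continues along a link blocked at $u$. In each remaining triple, all three routes have top $v$. Naming each route by its two links at $v$, we get

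$$2w_e=s_{ef}+s_{eg}-s_{fg}.$$

If instead $v$ is a boundary node, then $w_e=s_P$ for at least $2q-4D$ routes with top $v$.

Each $s_P$ is used by at most three links of $S$. Summing gives $2(q-4D)\|\mathbf w_S\|_1\le3\sum_P|s_P|$. Since $q=28D$, inequality (9) yields

$$\|\mathbf w_S\|_1\le\tfrac14\|\mathbf w\|_1\qquad\text{whenever }\mathbf R\mathbf w=\mathbf 0 .$$

Apply this to $\mathbf w=\mathbf x'-\mathbf x$. By optimality in (2),

$$\|\mathbf x\|_1\ge\|\mathbf x+\mathbf w\|_1\ge\|\mathbf x\|_1-2\|\mathbf x_{S^c}\|_1+\|\mathbf w\|_1-2\|\mathbf w_S\|_1 .$$

Hence $\|\mathbf w\|_1\le4\|\mathbf x_{S^c}\|_1$.

Finally, if the lift is disconnected, choose one internal node from each component and merge them into a single node. This changes neither $\mathbf R$ nor the shortest paths within a component. ∎
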